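# Constrained Stopping of Random Walks without Randomization: A doubly exponential lower bound on memory

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite stopped Markov decision process with the constraint $\mathbb E\tau\le\alpha$ has a stationary optimal solution whose stopping decision is randomized in at most one state. We ask how much of this simplicity survives when randomization is forbidden. For each $n\ge6$ we give a fair-coin game with $n+2$ states, one action and $\alpha=2n+\frac13$, in which every stopping time that is optimal among the nonrandomized ones needs more than $2^{2^{n-5}}$ memory values, even with a free clock. We also prove that finite memory always suffices for a simple random walk on a finite regular digraph, provided that the initial state is fixed, the running reward is nonpositive and $\alpha$ is rational. Examples show that this fails for a biased coin, and for a fair die with two actions.

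**Key words:** Constrained stopping time, nonrandomized stopping time, finite memory, lower bound.

## 1 Introduction

Optimal stopping under a bound on the expected stopping time goes back to Nachman [14] and Kennedy [10]. For finite stopped decision processes, Horiguchi [8] used occupation measures to obtain a stationary optimal pair in which the policy and the stopping time each randomize in at most one state.

Without randomization, the set of occupation measures need not be convex. For discounted constrained models, Chen and Feinberg [3] construct optimal nonrandomized policies by dynamic programming, and Feinberg [6] shows that optimization over deterministic stationary policies is NP-hard. McMahan [13] gives an approximation scheme for history-dependent policies. Delgrange et al. [4] and Main and Randour [12] give examples in which nonrandomized policies need arbitrarily large memory.

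The closest results known to us are those of Chatterjee, Forejt and Wojtczak [2] and of Boker, Henzinger and Otop [1]. For deterministic systems with discount factor $1/b$, $b$ an integer, an attainable rational target is attainable with finite memory. For other discount factors infinite memory may be needed. In that setting only one history of each length occurs, and the rescaled remaining budget has at most exponentially many relevant values. A random walk has unboundedly many histories of the same length sharing one budget. Moreover, its optimal value is not known in advance to be rational.

We show that this difference forces doubly exponential memory in a very simple game (Theorem 4.1). A player tosses a fair coin, earns one unit for each of the first $n$ heads and one more for reaching $n$ heads, and may toss $2n-\frac23$ times on average. For $n=10$, optimal nonrandomized play needs more than $10^{22}$ memory values. We also show that the memory is always finite under Condition U below (Theorem 3.1). The lower bound concerns exact optimality. Theorem 3.1 gives no bound on the size of the memory, and we do not claim that doubly exponential memory always suffices.

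We now fix the notation. The model has a set $S$ of $N$ states, a finite action set $A$, transition probabilities $p_{ij}(a)$, a running reward $c$ and a terminal reward $r$. The initial state $X_1$ is fixed. A *nonrandomized pair* $(\pi,\tau)$ decides at time $t$, as a function of $X_1,\dots,X_t$, either to stop or to take an action $\Delta_t$. Our problem is

$$\textbf{NCOP}:\ \text{Maximize }\ J(\pi,\tau):=\mathbb E^\pi\Big[\sum_{t=1}^{\tau-1}c(X_t,\Delta_t)+r(X_\tau)\Big]$$
$$\text{subject to }(\pi,\tau)\text{ nonrandomized and }\mathbb E^\pi\tau\le\alpha .$$

Unless stated otherwise, "optimal" refers to **NCOP**, whose value may be smaller than the randomized value.

**Definition 1.1.** *A pair has memory $Q$ if there are $Q_1\in Q$ and maps $\varphi:Q\times S\to Q$ and $\psi:Q\times S\to A\cup\{\mathrm{stop}\}$ such that its decision at time $t$ is $\psi(Q_t,X_t)$, where $Q_{t+1}=\varphi(Q_t,X_{t+1})$. It has memory $Q$ with a clock if $\varphi$ and $\psi$ may also depend on $t$.*

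Deterministic stationary pairs have $|Q|=1$, and nonrandomized Markov pairs have $|Q|=1$ with a clock. "Finite memory" means a finite $Q$ without a clock. If $p,c,r$ are rational, a finite-memory pair with $\mathbb E\tau<\infty$ has a rational reward, since the reward is determined by a finite rational linear system.

We call the model *uniform* if $p_{ij}(a)\in\{0,1/b\}$ for a fixed integer $b\ge2$.

**Condition U.** *The model is uniform and has one action, $c\le0$, and $\alpha\ge1$ is rational.*

Section 2 represents stopping times by forests and introduces their regret. Section 3 proves the finite-memory theorem. Section 4 proves the lower bounds and does not depend on Section 3.

## 2 Preliminaries

Condition U is assumed in Sections 2 and 3. Put $P=(p_{ij})$ and $\hat c=c+Pr-r$.

For $\nu\in\mathbb Z_+^S$, consider the forest with $\nu_i$ roots labelled $i$, in which a vertex labelled $i$ has one child labelled $j$ for each $j$ with $p_{ij}>0$. Functions on $S$ are applied to vertices through their labels. A vertex $v$ of depth $t\ge0$ has weight $w(v)=b^{-t}$.

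A *plan* is a set $x$ of vertices that is closed under taking parents and has finite total weight. These are the vertices at which we continue. Roots and children of elements of $x$ are called *reached*. The reached vertices outside $x$ form the set $\partial x$ of *stopping vertices*. Define

$$U(x)=\sum_{v\in x}w(v),\qquad Y(x)=\sum_{v\in x}w(v)\hat c(v)=\sum_{v\in x}w(v)c(v)+\sum_{v\in\partial x}w(v)r(v)-\nu\cdot r.\tag{2.1}$$

For a single root $X_1$, plans are the nonrandomized stopping times of finite mean, with $\mathbb E\tau=1+U$ and $J=r(X_1)+Y$ (cf. [8], Lemmas 3.1 and 3.3).

**Lemma 2.1.** *Let $x^k$ be plans in one forest with $\limsup U(x^k)\le z$. Then some plan $x$ satisfies $U(x)\le z$ and $Y(x)\ge\limsup Y(x^k)$. If no $\partial x^k$ has a label in $H\subset S$, the same can be required of $\partial x$.*

*Proof.* Take a subsequence that realizes the upper limit of $Y$ and converges vertex by vertex to a set $x$. Fatou's lemma applies to $U$ and, since $c\le0$, to the sum involving $c$ in (2.1).

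The weight of the part of $x^k$ at depth $t$ is nonincreasing in $t$, so it is at most $U(x^k)/(t+1)$. It also bounds the weight of the part of $\partial x^k$ deeper than $t$. Hence the sum involving $r$ converges. Finally, each vertex of $\partial x$ belongs to $\partial x^k$ for large $k$. ▮

In particular, $F(\nu,z):=\max\{Y(x):U(x)\le z\}$ is attained for every $z\ge0$.

For $\lambda>0$, let $V_\lambda(i)$ be the supremum of $Y-\lambda U$ over plans with the single root $i$. It is finite by (2.1), and it is convex and nonincreasing in $\lambda$. Separating the decision at the root gives

$$V_\lambda=\max(0,q_\lambda),\qquad q_\lambda:=\hat c-\lambda+PV_\lambda .$$

The function $\lambda\mapsto q_\lambda(i)$ is continuous and decreases strictly to $-\infty$. Let the *index* $\gamma(i)$ be its positive zero, or $0$ if there is none. This is an index of the kind introduced by Gittins [7]. For $\lambda>0$, the number $q_\lambda(i)$ has the sign of $\gamma(i)-\lambda$. The *regret* of a plan at price $\lambda$ is

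$$R_\lambda(x)=\sum_{v\in x}w(v)q_\lambda^-(v)+\sum_{v\in\partial x}w(v)q_\lambda^+(v),$$

where $q^\pm=\max(0,\pm q)$.

Let $\lambda_0=0$, let $\lambda_1<\dots<\lambda_m$ be the positive indices, and put $H_j=\{i:\gamma(i)>\lambda_j\}$. *Rule $j$* continues until the walk is outside $H_j$. Write $u_j(i)$ and $y_j(i)$ for its values of $U$ and $Y$ from the root $i$.

**Lemma 2.2.**

(i) *Every plan satisfies $Y(x)-\lambda U(x)=\nu\cdot V_\lambda-R_\lambda(x)$.*

(ii) *Every plan with the single root $i$ satisfies $Y\le\gamma(i)U$.*

(iii) *The vectors $u_0\ge\dots\ge u_m=0$ are finite and rational. For $j\ge1$, rules $j-1$ and $j$ have zero regret at price $\lambda_j$. Rule $0$ maximizes $Y$ among all plans.*

*Proof.* For (i), use $V_\lambda=\hat c-\lambda+q_\lambda^-+PV_\lambda$ on $x$ and $V_\lambda=q_\lambda^+$ on $\partial x$, multiply by the weights and sum.

For (ii), note that $V_\lambda(i)=0$ for $\lambda>\gamma(i)$, and let $\lambda\downarrow\gamma(i)$.

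For (iii), suppose $H_0$ contains a closed class. On it $V_{\lambda_1}=\hat c-\lambda_1+PV_{\lambda_1}$. Averaging with a stationary distribution shows that $c$ has mean $\lambda_1>0$, which is impossible. So each $u_j$ is finite and is the unique solution of a rational linear system. The claim about regret follows from the sign of $q_\lambda$. Rule $0$ has zero regret for all small $\lambda>0$, and letting $\lambda\downarrow0$ in (i) gives the last claim. ▮

Section 4 will use the following fact.

**Lemma 2.3.** *Let the finite binary expansion of $p^*$ have exactly $k\ge1$ ones, the last of value $a$. Let $p$ be a sum of at most $k$ integer powers of $2$. Then $p\ge p^*+a$, or $p\le p^*-a/2$, or the summands of $p$ are exactly the $k$ binary terms of $p^*$.*

*Proof.* Merging equal summands shows that $p$ has at most $k$ ones, and fewer unless it has $k$ distinct summands. Every number in $(p^*,p^*+a)$ or in $(p^*-a/2,p^*)$ has more than $k$ ones. ▮

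## 3 Regret and optimal stopping times with finite memory

We compare **NCOP** with a relaxed problem in which extra time can be bought at a fixed price. Apart from two easy cases, a suitable such relaxation eventually becomes exact along an optimal plan.

Call a plan *$j$-complete* if none of its stopping vertices has a label in $H_j$. Such a plan consists of rule $j$ with further plans attached at the stopping vertices of that rule. For $e\ge0$, put

$$\Phi_j(\nu,e)=\max\{Y(x)-\nu\cdot y_j:\ x\text{ is $j$-complete},\ U(x)-\nu\cdot u_j\le e\}.$$

The maximum exists by Lemma 2.1. We write $\nu\wedge L$ for the vector $(\min(\nu_i,L))_{i\in S}$.

**Lemma 3.1.** *For every $C$ there is an integer $L$ such that, for all $\nu$ and $0\le e\le C$, this maximum is attained by a plan that differs from rule $j$ in at most $L$ trees with each root label. Hence $\Phi_j(\nu,e)=\Phi_j(\nu\wedge L,e)$.*

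*Proof.* Take a maximizing plan and treat each root label $s$ separately. Call a stopping vertex of rule $j$ *deep* if its depth is at least $N$. A nonempty attachment at any other stopping vertex has weight at least $b^{-N}$. There are thus at most $Cb^N$ of these attachments, and we keep them.

Suppose the tree with root $s$ has deep vertices, and let $f$ be a label of largest index among them. Let $e_s\le C$ be the total weight of the deep attachments in the trees with root $s$. By Lemma 2.2(ii), they contribute at most $\gamma(f)e_s$ to $Y$. Remove them. If $\gamma(f)=0$, nothing is lost.

Otherwise $\gamma(f)=\lambda_i$ with $1\le i\le j$. The path to a deep vertex labelled $f$ repeats a label in $H_j$. Repeating this cycle shows that rule $j$ has stopping vertices labelled $f$ at all depths $d+kp$, $k\ge0$. Here $d\ge N$ and $p\ge1$ can be fixed in terms of the model, $j$ and $s$. Since $u_{i-1}(f)\ge1$, we can expand

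$$e_s=u_{i-1}(f)\sum_{k\ge0}a_kb^{-d-kp}$$

with integers $0\le a_0\le Cb^d$ and $0\le a_k<b^p$ for $k\ge1$.

Choose $L\ge Cb^N+Cb^d+b^p$. If $\nu_s\le L$, no change to these trees was needed. Otherwise, for each $k$, attach rule $i-1$ at such a vertex of depth $d+kp$ in each of the first $a_k$ trees. These attachments are disjoint, keep the plan $j$-complete, and have total weight $e_s$. They contribute exactly $\lambda_ie_s$, because $y_{i-1}(f)-\lambda_iu_{i-1}(f)=V_{\lambda_i}(f)=0$. ▮

Now fix an optimal plan $x^*$ for **NCOP**. Let $\nu_t$ count the labels of its reached vertices at depth $t$, and let

$$z_t=b^t\Big(\alpha-1-\sum_{v\in x^*,\ \mathrm{depth}(v)<t}w(v)\Big).$$

The part of $x^*$ from depth $t$ on attains $F(\nu_t,z_t)$. For any function of $(\nu,z)$, we abbreviate the argument $(\nu_t,z_t)$ to $t$. The numbers $z_t$ and $u_j(i)$ all lie in one discrete subgroup of $\mathbb R$.

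**Lemma 3.2.** *Suppose that, for some $t<t'$, rules $i,j$ and vectors $a,a'\in\mathbb Z_+^S$,*

$$\nu_{t'}=\nu_t+a+a',\qquad z_{t'}=z_t+a\cdot u_j+a'\cdot u_i,\qquad F(t')=F(t)+a\cdot y_j+a'\cdot y_i .$$

*Then there is an optimal stopping time with finite memory.*

*Proof.* Follow $x^*$ down to depth $t'$, and split the reached vertices there into three groups with label counts $\nu_t,a,a'$. Use rules $j$ and $i$ from the second and third groups. Match the first group, preserving labels, with the reached vertices at depth $t$, and repeat the construction from there. The memory need only hold a vertex of depth less than $t'$ or the name of a rule.

Let $p=t'-t$, and let $U_0$ be $b^t$ times the weight of $x^*$ at depths $t,\dots,t'-1$. From depth $t$ on, the new plan has rescaled weight

$$\sum_{k\ge0}b^{-kp}\big(U_0+b^{-p}(a\cdot u_j+a'\cdot u_i)\big)=z_t,$$

since $z_t=U_0+b^{-p}z_{t'}$. The same calculation gives the reward $F(t)$. ▮

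Put $\sigma_j(\nu,z)=z-\nu\cdot u_j$, so that $\sigma_0\le\dots\le\sigma_m=z$. For $j\ge1$, define

$$G_j(\nu,z)=\nu\cdot V_{\lambda_j}+\lambda_jz-F(\nu,z)=\nu\cdot y_j+\lambda_j\sigma_j(\nu,z)-F(\nu,z).\tag{3.1}$$

By Lemma 2.2(i), $G_j$ is the minimum of $R_{\lambda_j}(x)+\lambda_j(z-U(x))$ over plans with $U(x)\le z$. Thus $G_j\ge0$ and

$$G_j(t)=\rho_j(t)+G_j(t+1)/b,\tag{3.2}$$

where $\rho_j(t)$ is the unweighted sum of the regret terms of $x^*$ at depth $t$.

Let $\eta=\max_iu_0(i)$, and suppose $\sigma_j(\nu,z)\ge0$. Start with rule $j$ and switch the trees one at a time to rule $j-1$, for as long as the budget permits. This gives a splitting $\nu=a+a'$ with

$$0\le z-a\cdot u_j-a'\cdot u_{j-1}\le\max(\eta,\sigma_{j-1}),\quad\text{and so}\quad G_j\le\lambda_j\max(\eta,\sigma_{j-1}).\tag{3.3}$$

In the next three lemmas we assume that, for some $j\ge1$ and $C\ge\eta$,

$$\sup_t\sigma_j(t)=\infty,\qquad \sigma_{j-1}(t)\le C\ \text{ for all }t.\tag{3.4}$$

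Write $\lambda=\lambda_j$, and define the relaxed regret and its gap by

$$\widetilde G(\nu,z)=\inf_x\{R_\lambda(x)+\lambda(z-U(x))^+\},\qquad\delta=G_j-\widetilde G\ge0,\tag{3.5}$$

where the infimum is over all plans.

**Lemma 3.3.** *The sequence $\widetilde G(t)$ takes finitely many values. There is $\varepsilon_0>0$ such that each number $\delta(t)-\delta(t+1)/b$ is either $0$ or at least $\varepsilon_0$.*

*Proof.* Attaching rule $j-1$ at every stopping vertex neither increases $R_\lambda$ nor decreases $U$. So we may restrict (3.5) to $(j-1)$-complete plans.

For such a plan, put $e=U-\nu\cdot u_{j-1}$ and $\phi=Y-\nu\cdot y_{j-1}$. Lemma 2.2 gives $R_\lambda=\lambda e-\phi$ and $\phi\le\lambda_{j-1}e$. The expression minimized in (3.5) equals $\lambda\max(e,\sigma_{j-1}^+)-\phi$. It is at most $\lambda C$ when $e=0$, and it exceeds $\lambda C$ when $e>C':=\lambda C/(\lambda-\lambda_{j-1})$. Hence

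$$\widetilde G(t)=\inf_{0\le e\le C'}\{\lambda\max(e,\sigma_{j-1}^+(t))-\Phi_{j-1}(\nu_t,e)\}.\tag{3.6}$$

By Lemma 3.1, this depends only on $\nu_t\wedge L$ and $\sigma_{j-1}^+(t)$, both of which take finitely many values.

By (3.2),

$$\delta(t)-\delta(t+1)/b=\rho_j(t)+\widetilde G(t+1)/b-\widetilde G(t).$$

The right side is nonnegative, because a plan in (3.5) may begin with the decisions of $x^*$ at depth $t$. Also, $\rho_j(t)$ is a nonnegative integer combination of the numbers $|q_\lambda(i)|$. So the right side takes only finitely many values in any bounded interval. ▮

**Lemma 3.4.** *For every $\varepsilon>0$ there are an integer $D\ge1$ and a number $M$ such that $\sigma_j(t+D)\ge M$ implies $\delta(t)\le\varepsilon$.*

*Proof.* Choose $D$ with $\lambda\eta b^{-D}\le\varepsilon/2$. Let $t$ run through any sequence with $\sigma_j(t+D)\to\infty$. It suffices to show that eventually $\delta(t)\le\varepsilon$.

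*Step 1: $\sigma_j(t)\to\infty$.* If $\sigma_j(t)<0$, choose $i>j$ with $\sigma_{i-1}(t)<0\le\sigma_i(t)$. Then $G_i(t+D)\le b^D\lambda_i\eta$ by (3.2) and (3.3). On the other hand, $V_{\lambda_i}\ge y_j-\lambda_iu_j$ and $G_j\ge0$ give $G_i\ge(\lambda_i-\lambda)\sigma_j$. This bounds $\sigma_j(t+D)$.

So eventually $\sigma_j(t)\ge0$, and then $G_j(t)\le\lambda C$. Consequently only boundedly many vertices at depths $t,\dots,t+D-1$ have a nonzero regret term at price $\lambda$. Since $u_j\le1+Pu_j$,

$$\sigma_j(s+1)/b\le\sigma_j(s)+\sum_{v\in\partial x^*,\ \mathrm{depth}(v)=s}u_j(v).$$

Each nonzero summand comes from a vertex with nonzero regret. Applying this for $s=t,\dots,t+D-1$ proves the claim.

*Step 2: many trees allow a small adjustment.* Call a tree *fine* if rule $j-1$ continues in it at some vertex of index $\lambda$ with depth in $[D,D+N]$. Stopping at that vertex instead keeps the regret zero and saves a weight between $b^{-D-N}$ and $\eta b^{-D}$.

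By (3.4), $\nu_{t+D}\cdot(u_{j-1}-u_j)\to\infty$. From any label with $u_{j-1}>u_j$, a path in $H_{j-1}$ of length less than $N$ leads to a label of index $\lambda$. By Step 1, all but boundedly many reached vertices at depth $t+D$ have all their ancestors at depths $t,\dots,t+D-1$ labelled in $H_{j-1}$. A vertex at depth $t$ has only $b^D$ descendants at depth $t+D$. Thus the number of fine trees in the forest of $\nu_t$ tends to infinity.

*Step 3: a feasible plan.* By (3.6) and Lemma 3.1, some plan $x$ comes within $\varepsilon/2$ of $\widetilde G(t)$, has $U(x)\le\nu_t\cdot u_{j-1}+C'$, and differs from rule $j-1$ in at most $LN$ trees. If $U(x)\le z_t$, we are done.

Otherwise, reserve $k=\lceil\eta b^{D+N}\rceil$ fine trees in which $x$ follows rule $j-1$. Switch the other trees following rule $j-1$ to rule $j$, one at a time. Switching all of them would give

$$U\le\nu_t\cdot u_j+(LN+k)\eta+C',$$

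which is eventually at most $z_t$ by Step 1. Halt just before the plan becomes feasible, so that $0<U-z_t\le\eta$. Then adjust the reserved trees one at a time until $U\le z_t$.

The regret is unchanged and $z_t-U\le\eta b^{-D}$. Therefore $G_j(t)\le R_\lambda(x)+\varepsilon/2\le\widetilde G(t)+\varepsilon$. ▮

**Lemma 3.5.** *For all large $t$, $\delta(t)=0$ and $\sigma_j(t)\ge0$.*

*Proof.* Choose $\kappa>0$ with $u_j\le\kappa q_\lambda^+$. Let $x$ attain $F(t)$, and let $\rho$ be the part of its regret due to $\partial x$. Attach rule $j$ at all its stopping vertices. This lowers the regret by $\rho$, raises $U$ by at most $\kappa\rho$, and does not lower $Y$. Using the new plan in (3.5) gives $\rho\le\delta(t)$. As the new plan is $j$-complete, (3.1) yields

$$\sigma_j(t)+\kappa\delta(t)\ge0,\qquad\Phi_j\big(\nu_t,\sigma_j(t)+\kappa\delta(t)\big)\ge\lambda\sigma_j(t)-\widetilde G(t)-\delta(t).\tag{3.7}$$

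Lemma 3.3 gives $\delta(t+1)\le b\delta(t)$. It therefore suffices to find one zero of $\delta$.

Suppose there is none. By (3.4) and Lemma 3.4, $\inf_t\delta(t)=0$. So there is a sequence of times $t$ with $\delta(t+1)<\delta(t)$ and $\delta(t+1)\to0$. By Lemma 3.3, $\delta(t)\ge\varepsilon_0$ at these times. Take $D,M$ from Lemma 3.4 with $\varepsilon=\varepsilon_0/2$. Along the times $s=t+D$ we then have

$$-\kappa\delta(s)\le\sigma_j(s)<M,\qquad\delta(s)\le b^{D-1}\delta(t+1)\to0.$$

Take $L'$ from Lemma 3.1 for the bound $M+1$. Pass to a subsequence on which $\nu_s\wedge L'$, $\sigma_j(s)$ and $\widetilde G(s)$ are constants $\bar\nu$, $\bar\sigma\ge0$ and $\bar g$. By (3.7) and Lemma 2.1,

$$\Phi_j(\nu_s,\bar\sigma)=\Phi_j(\bar\nu,\bar\sigma)\ge\lambda\bar\sigma-\bar g .$$

Thus $F(s)\ge\nu_s\cdot y_j+\lambda\bar\sigma-\bar g$. By (3.1), this says $\delta(s)\le0$, a contradiction. ▮

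**Theorem 3.1.** *Under Condition U, **NCOP** has an optimal stopping time with finite memory. If $c$ and $r$ are rational, its optimal value is rational.*

*Proof.* If $\sigma_0(t)\ge0$ for some $t$, follow $x^*$ down to depth $t$ and use rule $0$ afterwards. This is feasible, and it is optimal by Lemma 2.2(iii).

If $z_t=\sigma_m(t)$ is bounded, so is $\nu_t$, because at most $z_t$ vertices continue at depth $t$. Then some pair $(\nu_t,z_t)$ recurs, and Lemma 3.2 applies with $a=a'=0$.

Otherwise, (3.4) holds for the least $j$ with $\sup_t\sigma_j(t)=\infty$. By Lemmas 3.3 and 3.5, for large $t$ the numbers $G_j(t)$ lie in a finite set and the splitting $\nu_t=a_t+a_t'$ of (3.3) exists. Its remainder $z_t-a_t\cdot u_j-a_t'\cdot u_{j-1}\in[0,C]$ also lies in a finite set. Restrict to infinitely many times at which both numbers are constant.

Dickson's lemma [5] states that every infinite sequence in $\mathbb Z_+^d$ has a term that is componentwise at most some later term. So two of these times $t<t'$ satisfy $a:=a_{t'}-a_t\ge0$ and $a':=a'_{t'}-a'_t\ge0$. The first two equalities of Lemma 3.2 hold by construction. The third follows from (3.1) and $V_\lambda=y_j-\lambda u_j=y_{j-1}-\lambda u_{j-1}$. ▮

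Repeating a segment that ends in a larger configuration, as in this last step, is an idea of Karp and Miller [9].

## 4 Lower bounds on memory

Fix $n\ge6$. The *coin game* has $S=\{0,\dots,n+1\}$, one action and $X_1=0$. From $i<n$ it moves to $i$ (tail) or $i+1$ (head), each with probability $\frac12$. From $n$ or $n+1$ it moves to each of these two states with probability $\frac12$. Put

$$c=0,\qquad r(i)=i\ \ (i<n),\qquad r(n)=r(n+1)=n+1,\qquad\alpha=2n+\tfrac13 .$$

Condition U holds.

Let $\zeta$ be the hitting time of $n$, and put $p_k=\mathbb P(X_\tau=n-k)$ for $1\le k\le n$. Obtaining $k$ more heads takes $2k$ tosses on average, so $\mathbb E(\tau\wedge\zeta)=2n+1-2\sum_kkp_k$. Every feasible $\tau$ therefore satisfies

$$J=n+1-\sum_k(k+1)p_k,\qquad\sum_kkp_k\ge\tfrac13.\tag{4.1}$$

If $\tau\le\zeta$, the inequality is also sufficient for feasibility.

A *$k$-line* consists of a reached history that has just entered state $n-k$, together with its extensions by tails. The initial history starts the only $n$-line. Each line contains at most one stopping vertex. Each vertex of a $k$-line at which play continues starts a $(k-1)$-line one level deeper.

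By (4.1), time is saved most cheaply at large $k$. This suggests the following *greedy construction*, which turns binary digits into stopping vertices as in the trees of Knuth and Yao [11]. Put $m_n=1$ and $d_n=\frac13$. For $k=n,n-1,\dots,2$:

1. Let $p_k^*$ be the sum of the first $m_k$ nonzero binary terms of $d_k/k$, and let $2^{-t_k}$ be the last of them.
2. For each of these terms $2^{-t}$, stop one of the $m_k$ existing $k$-lines at depth $t$.
3. Put $d_{k-1}=d_k-kp_k^*$, and let $m_{k-1}$ be the resulting number of $(k-1)$-lines.

**Lemma 4.1.** *The construction is well defined, $0<d_{k-1}<k2^{-t_k}$, and $m_{n-1}=\mu:=\lceil\log_23n\rceil\ge5$. For $2\le k<n$, all $k$-lines start at depth at most $t_{k+1}$ and stop at distinct depths that are at least $t_{k+1}$. Moreover,*

$$t_k\ge t_{k+1}+m_k-1,\qquad m_{k-1}\ge m_k(m_k-1)/2.\tag{4.2}$$

*Proof.* The number $d_k$ differs from $\frac13$ by a dyadic rational, so $d_k/k$ has infinitely many binary ones. This gives the bounds on $d_{k-1}$. The first one of $1/(3n)$ is in position $\mu$. Hence the $n$-line continues at $\mu$ vertices.

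For $k<n$, no $(k+1)$-line continues at depth $t_{k+1}$, so all $k$-lines have started by that depth. Since $d_k/k<2\cdot2^{-t_{k+1}}$, the prescribed stopping depths are at least $t_{k+1}$. They are distinct, which gives the bound on $t_k$. It also shows that the $k$-lines continue at no fewer than $0+1+\dots+(m_k-1)$ vertices. ▮

**Lemma 4.2.** *For $4\le k\le n$, every optimal stopping time starts and stops the same number of $k$-lines at each depth as the greedy construction.*

*Proof.* Use downward induction on $k$, and suppose the assertion holds above $k$. This determines the number of $k$-lines starting at each depth. In particular, there are $m_k$ of them, so $p_k$ is a sum of at most $m_k$ powers of $2$.

By (4.1), $\sum_{i\le k}ip_i\ge d_k$. The part of the loss not yet determined is $\ell:=\sum_{i\le k}(i+1)p_i$. Put

$$a=2^{-t_k},\qquad\ell^*=(k+1)p_k^*+\frac{k}{k-1}d_{k-1}.$$

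If the assertion fails for $k$, Lemma 2.3 leaves two cases.

*Case $p_k\le p_k^*-a/2$.* Since $(i+1)/i\ge k/(k-1)$ for $i<k$,

$$\ell\ge(k+1)p_k+\frac{k}{k-1}(d_k-kp_k)=\ell^*+\frac{p_k^*-p_k}{k-1}\ge\ell^*+\frac a{2(k-1)}.$$

*Case $p_k\ge p_k^*+a$.* The number $d_{k-1}/a$ is a multiple of $\frac13$ smaller than $k$, so it is at most $k-\frac13$. Hence

$$\ell-\ell^*\ge a\Big(k+1-\frac{k(k-\frac13)}{k-1}\Big)=\frac{a(k-3)}{3(k-1)}.$$

In both cases,

$$\ell\ge\ell^*+\frac a{3(k-1)}.\tag{4.3}$$

We now construct a better stopping time. Follow the greedy construction for $n,\dots,k-2$. Stop two $(k-3)$-lines at depth $t_{k-2}$; these exist by Lemma 4.1. In all other cases stop at $\zeta$. This is feasible, because

$$2(k-3)2^{-t_{k-2}}\ge(k-2)2^{-t_{k-2}}>d_{k-3}.$$

Let $\ell'$ be its value of $\ell$. Using $p^*_{k-1}=(d_{k-1}-d_{k-2})/(k-1)$ and $p^*_{k-2}\le d_{k-2}/(k-2)$, we get

$$\ell'-\ell^*\le\frac{d_{k-2}}{(k-1)(k-2)}+2(k-2)2^{-t_{k-2}}<\frac{2^{-t_{k-1}}}{k-2}+2n\,2^{-t_{k-2}}.$$

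By Lemma 4.1, $m_{k-1}\ge\mu$ and $m_{k-2}\ge2\mu$. Thus $t_{k-1}\ge t_k+4$ and $t_{k-2}\ge t_k+3\mu-2$. Since $2^\mu\ge3n$,

$$\ell'-\ell^*<\frac a{16(k-2)}+\frac{8a}{27n^2}<\frac a{3(k-1)}.$$

Together with (4.3), this contradicts optimality. ▮

**Theorem 4.1.** *In the coin game with $n\ge6$, every optimal nonrandomized stopping time needs more than $2^{2^{n-5}}$ memory values, even with a clock.*

*Proof.* By Lemmas 4.1 and 4.2, each of the $m_4$ different $4$-lines has a reached vertex at depth $t_5$. These histories have the same length and end in the same state. When extended by tails, they stop at pairwise different times. Their memory values must therefore be distinct.

By (4.2), $(m_{k-1}-1)/2\ge((m_k-1)/2)^2$. Since $(m_{n-1}-1)/2\ge2$, it follows that $(m_4-1)/2\ge2^{2^{n-5}}$. ▮

Next we show that Theorem 3.1 needs both uniformity and the restriction to one action. The first example adapts the use of expansions in a noninteger base from [1, 2].

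**Proposition 4.1.** *There is a three-state model with one action, $c=0$ and rational data in which an optimal stopping time exists, but none has finite memory.*

*Proof.* Take $X_1=1$, $p_{11}=\frac23$, $p_{12}=\frac13$, $p_{23}=p_{33}=1$, $r=(0,3,4)$ and $\alpha=\frac92$. Then $Pr-r=(1,1,0)$. So $J\le\mathbb E\tau-1\le\frac72$, and equality requires that play never continue in state $3$. In that case

$$J=\sum_{0\le k<k_0}(2/3)^k+\tfrac13\sum_{k\in I}(2/3)^k .$$

Here $k_0\le\infty$ is the number of loops after which we stop in state $1$, and $I$ lists the numbers of loops after which we reach state $2$ and continue.

Taking $k_0=\infty$ and choosing $I$ greedily gives $J=3+\frac12$, since the ratio $\frac23$ is at least $\frac12$. With finite memory, $I$ is eventually periodic. Then $J$ has an odd denominator and cannot equal $\frac72$. ▮

**Proposition 4.2.** *There is a uniform model with two actions, $c\le0$ and rational data whose optimal value is attained and irrational. Hence no optimal pair has finite memory.*

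*Proof.* Let $b=32$, $S=\{s_0,s_1,h_0,h_1,o,d,e\}$ and $X_1=s_1$. Consider the following table.

| state, action | successors | $f$ | $g$ |
|---|---|---|---|
| $s_1,1$ | $s_1,h_0$ | $-1$ | $2$ |
| $s_0,1$ | $s_0,h_1$ | $1$ | $-6$ |
| $s_i,2$ | $s_{1-i},h_{1-i}$ | $0$ | $1$ |
| $h_i,1$ | $h_i,o$ | $0$ | $0$ |
| $h_1,2$ | $o,o$ | $1$ | $-2$ |
| $h_0,2$ | $o,o$ | $-1$ | $6$ |
| $o$, either | $o,o$ | $0$ | $0$ |

Each of the two successor entries has probability $1/32$. The process moves to $d$ with probability $(1+f)/32$, and otherwise to $e$. From $d$ and $e$ it moves to $e$. Put $c=-g-6$ in the rows of the table and $c=0$ at $d,e$. Put $r(e)=600$, $r=0$ elsewhere, and $\alpha=21/10$. Splitting each of $o,d,e$ into 32 identical copies makes the model uniform and does not affect the argument.

Fix a nonrandomized policy. Let $\zeta$ be the hitting time of $e$, and let $\bar f,\bar g$ be the expected totals of $f,g$ before $\zeta$. The expected number of steps from the states in the table is $16/15$. Therefore

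$$\mathbb E\zeta=\alpha+\bar f/32,\qquad J(\pi,\zeta)=600-\tfrac{32}5-\bar g .$$

Let $\tau$ be feasible and put $\theta=\mathbb P(\tau<\zeta)$. From any history before $\zeta$, the expected remaining time is at most $2$ and the expected remaining running cost is at most $13$. Hence $\bar f\le64\theta$ and $J(\pi,\tau)\le J(\pi,\zeta)-587\theta$. It follows that

$$J(\pi,\tau)\le600-\tfrac{32}5-(\bar g+8\bar f^+).\tag{4.4}$$

Exactly one history of each depth $t$ stays in $\{s_0,s_1\}$, and it has probability $b^{-t}$. Divide this path into rounds $1,2,\dots$, with each use of action $2$ ending a round. Let $D_k$ be the total weight of the steps using action $1$ in round $k$. Each step of round $k-1$ starts one line of histories in $h_{k\bmod2}$, on which action $2$ is used at most once. Let $P_k$ be the total weight of these uses, with $P_1=0$.

Put $E_k=P_k-D_k$. Let $E^0$ and $E^1$ be the sums of $E_k$ over even and odd $k$, and let $W$ be the total weight of the steps that end rounds. The table gives $\bar f=E^1-E^0$ and $\bar g=W+6E^0-2E^1$, so

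$$\bar g+8\bar f^+=W+2\big(E^0+E^1+2|E^0-E^1|\big).\tag{4.5}$$

We can give round $k$ exactly $k$ steps, and end the $k-1$ lines from round $k-1$ at the depths of its $k-1$ steps using action $1$. Then every $E_k$ is $0$, $\bar f=0$, and (4.5) equals

$$\Theta:=\sum_{k\ge1}b^{\,1-k(k+1)/2}.$$

We claim that (4.5) is always at least $\Theta$. Let $k$ be the first round whose length is not $k$ or for which $E_k\ne0$; if there is none, equality holds. Suppose this round has $l\le\infty$ steps using action $1$. Rescale all weights, and $\Theta$, so that its first step has weight $1$. Put $\epsilon=2b^{-l-1}$.

Both $\sum_{i>k}D_i$ and $\sum_{i>k+1}P_i$ are at most $\epsilon$. So $E:=E^{k\bmod2}$ satisfies $|E-E_k|\le\epsilon$, while the other sum $E'$ is at least $-\epsilon$. Thus

$$E+E'+2|E-E'|\ge\max(2E,\,3E'-E)\ge|E_k|-4\epsilon .$$

Also $W-\Theta\ge b^{-l}-2b^{1-k}$. Therefore (4.5) minus $\Theta$ is at least

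$$\tfrac12b^{-l}+2|E_k|-2b^{1-k}.$$

This is positive if $l<k-1$. If $l\ge k-1$, it suffices to show $|E_k|\ge b^{1-k}$. For $k=1$ we have $l\ge1$, so $P_1=0$ and $D_1\ge1$. For $k\ge2$, apply Lemma 2.3 to $P_k$ and $p^*=\sum_{t=0}^{k-2}b^{-t}$. Either $l=k-1$ and $P_k\ne p^*=D_k$, or $l\ge k$ and $b^{1-k}\le D_k-p^*\le2b^{1-k}$. The required bound follows in both cases.

By (4.4), the optimal value is $600-\frac{32}5-\Theta$, and it is attained. It is irrational because the base-32 expansion of $\Theta$ is not eventually periodic. ▮

We close with a numerical example, the coin game with $n=10$ and $\alpha=61/3$.

With randomization, it is optimal to stop with probability $1/59$ at each visit to state $0$, and otherwise to wait for ten heads. This gives $p_{10}=1/30$ and the reward $319/30$, the largest that (4.1) allows. The rule is stationary and randomizes in one state, as in [8].

Without randomization, an optimal player stops if the first five tosses are all tails. The five resulting $9$-lines are stopped after $9,12,14,15$ and $16$ tosses, the positions of the first five binary ones of $d_9/9=1/432$. Hence $m_8=66-15=51$, and (4.2) gives

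$$m_7\ge1275,\qquad m_6\ge812175,\qquad m_5>3.2\times10^{11},\qquad m_4>5\times10^{22}.$$

By Theorem 3.1, this twelve-state problem has an optimal stopping time with finite memory. By the proof of Theorem 4.1, every such stopping time uses more than $5\times10^{22}$ memory values.

## References

[1] Boker U, Henzinger TA, Otop J (2015) The target discounted-sum problem. In: Proc. LICS 2015, pp. 750–761

[2] Chatterjee K, Forejt V, Wojtczak D (2013) Multi-objective discounted reward verification in graphs and MDPs. In: Proc. LPAR-19, Lecture Notes in Comput. Sci. 8312, pp. 228–242

[3] Chen RC, Feinberg EA (2007) Non-randomized policies for constrained Markov decision processes. Math. Methods Oper. Res. 66:165–179

[4] Delgrange F, Katoen J-P, Quatmann T, Randour M (2020) Simple strategies in multi-objective MDPs. In: Proc. TACAS 2020; arXiv:1910.11024

[5] Dickson LE (1913) Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors. Amer. J. Math. 35:413–422

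[6] Feinberg EA (2000) Constrained discounted Markov decision processes and Hamiltonian cycles. Math. Oper. Res. 25:130–140

[7] Gittins JC (1979) Bandit processes and dynamic allocation indices. J. Roy. Statist. Soc. Ser. B 41:148–177

[8] Horiguchi M. Markov decision processes with a constrained stopping time: mathematical programming formulation. See also: Markov decision processes with a stopping time constraint. Math. Methods Oper. Res. 53 (2001):279–295

[9] Karp RM, Miller RE (1969) Parallel program schemata. J. Comput. System Sci. 3:147–195

[10] Kennedy DP (1982) On a constrained optimal stopping problem. J. Appl. Probab. 19:631–641

[11] Knuth DE, Yao AC (1976) The complexity of nonuniform random number generation. In: Traub JF (ed.) Algorithms and Complexity. Academic Press, New York, pp. 357–428

[12] Main JCA, Randour M (2025) Mixing any cocktail with limited ingredients: on the structure of payoff sets in multi-objective MDPs and its impact on randomised strategies. arXiv:2502.18296

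[13] McMahan J (2024) Deterministic policies for constrained reinforcement learning in polynomial time. arXiv:2405.14183

[14] Nachman DC (1980) Optimal stopping with a horizon constraint. Math. Oper. Res. 5:126–134
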